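# Zeros of the Loschmidt echo in the XX chain: a law modulo four and an impurity transition at cubic times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the infinite XX chain, the Loschmidt echo of a block of $N$ flipped spins vanishes infinitely often for odd $N$ and never for even $N$. We ask what replaces this parity rule when finitely many spins are flipped at arbitrary sites. The answer involves the imbalance $q$, the absolute difference between the numbers of flipped spins on even and on odd sites. We prove three things. 1) The echo has finitely many zeros if and only if $q$ is divisible by four. This follows from an explicit late-time formula valid for every configuration. 2) Every configuration with $q\neq0$ evolves to an orthogonal state, within a time that depends only on the number of flipped spins on the minority sublattice. 3) If the last spin of a long even block is moved outwards by one site, the echo vanishes once near $t=1$, and not again until $t=N^3/32+O(N^2)$. From then on it keeps vanishing. At that time the period-averaged free energy of the impurity develops a square-root singularity as $N\to\infty$.

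## 1 Introduction

A zero of the Loschmidt echo is an instant at which a quantum state is orthogonal to its initial value. Such zeros underlie dynamical quantum phase transitions (DQPTs) [1], and the first of them defines a quantum speed limit (QSL). For translation-invariant free-fermion quenches they can be located mode by mode, and topology may force them to exist [2]. An inhomogeneous state admits no such decomposition.

A well-studied inhomogeneous example is a block of $N$ adjacent flipped spins in the XX chain. Krapivsky, Luck and Mallick [3] computed its late-time decay and found that the amplitude keeps changing sign only for odd $N$. Pérez-García, Santilli and Tierz [4] found a DQPT at $t=\tau_{\rm cr}N$, with $\tau_{\rm cr}\approx0.331$, and identified this time with the QSL of large odd blocks. They also argued that impurities in the block do not affect the planar free energy. Bezzaz et al. [5] have since computed the saddle point beyond the transition and found a logarithmic singularity.

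Parity and impurities are treated separately in [4]. Putting them together raises a question: does the parity rule survive an impurity, and if not, which property of the initial state decides whether the echo vanishes? We answer it for all configurations of finitely many flipped spins. Return probabilities of non-compact configurations were listed as a possible extension in [3], but we know of no earlier classification of their zeros.

## 2 Main results

We work on the infinite chain, with Hamiltonian
$$H=-\sum_{j\in\mathbb Z}\left(\sigma_j^-\sigma_{j+1}^++\sigma_j^+\sigma_{j+1}^-\right).$$
Let $S\subset\mathbb Z$ be a set of $N\geq 1$ sites, and let $|S\rangle$ have spins down on $S$ and up elsewhere. The Loschmidt amplitude and echo are
$$\mathcal G_S(t)=\langle S|e^{-itH}|S\rangle,\qquad \mathcal L_S(t)=|\mathcal G_S(t)|^2 .$$
The amplitude is real. A *zero* will always mean a zero at real $t>0$. If $S$ has $n_+$ even and $n_-$ odd sites, we put
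$$q=|n_+-n_-|,\qquad m=\min(n_+,n_-),\qquad N=2m+q .$$

> **Main result 1.** The echo has finitely many zeros if and only if $q\equiv0 \pmod 4$. Otherwise the late zeros of $\mathcal G_S$ are simple. They approach the zeros of $\cos(2t-\pi N/4)$ for odd $q$, and those of $\cos 4t$ for $q\equiv2\pmod 4$.
>
> **Main result 2.** For fixed $S$ and $t\to\infty$, the leading term of $\mathcal G_S(t)$ is $t^{-(N^2+q^2)/4}$ times an explicit trigonometric polynomial. Up to a positive constant, this polynomial depends only on $m$ and $q$.
>
> **Main result 3.** If $q\neq0$, the echo vanishes no later than a finite time $T_m$ that depends only on $m$. If $q$ is a multiple of four, $\mathcal G_S$ has at least $q/2$ zeros, counted with multiplicity.

### 2.1 Differences with the single block

A block has $q=0$ or $q=1$, so it displays only two of the four classes. The first examples beyond it are below.

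| Configuration | $q$ | Leading term of $\mathcal G_S(t)$ |
|---|---|---|
| $\downarrow\downarrow$ | 0 | $1/(\pi t)$ |
| $\downarrow\uparrow\downarrow$ | 2 | $-\cos 4t/(\pi t^2)$ |
| $\downarrow\uparrow\downarrow\uparrow\downarrow$ | 3 | $-8(2+\sin4t)\cos(2t-\tfrac{3\pi}4)/(\pi^{3/2}t^{9/2})$ |
| $\downarrow\uparrow\downarrow\uparrow\downarrow\uparrow\downarrow$ | 4 | $192(2+\sin4t)(4-\sin4t)/(\pi^2t^8)$ |

The last row has no counterpart among blocks. By Main result 3 its amplitude must vanish at some time. Eventually it stops vanishing, although it oscillates forever at leading order.

The period four requires a chain that is infinite in both directions. On a half-line, the echo of any configuration has finitely many zeros exactly when $N$ is even (Theorem 5.3).

### 2.2 One misplaced spin

Take $N$ even and move the last spin of the block outwards by one site. This changes $q$ from $0$ to $2$ and so creates infinitely many zeros. We determine when they appear. Write $\mathcal G_N$ for the amplitude of $\{1,\dots,N\}$ and $\mathcal G_N^\square$ for that of $\{1,\dots,N-1,N+1\}$.

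> **Main result 4.** As $N\to\infty$ through even values, the first zero of $\mathcal G_N^\square$ tends to $1$ and the second equals $N^3/32+O(N^2)$. For each $\eta>0$, the impurity free energy
> $$f_{\rm imp}(\eta)=-\lim_{N\to\infty}\frac2\pi\int_{\eta N^3}^{\eta N^3+\pi/2}\ln\left|\frac{2t}{N}\,\frac{\mathcal G^\square_N(t)}{\mathcal G_N(t)}\right|dt$$
> exists and is given by
> $$f_{\rm imp}(\eta)=\begin{cases}\ln2-\operatorname{arccosh}\frac1{32\eta},&\eta\le 1/32,\\ \ln 2,&\eta\ge1/32 .\end{cases}\tag{1}$$

This transition concerns a term of order one in $\ln\mathcal L$. It does not conflict with the robustness argument of [4], which concerns the term of order $N^2$.

## 3 Techniques and sketch of the proofs

*Main results 1 and 2.* At late times only the band edges $\theta=0$ and $\theta=\pi$ contribute. For a block, at most two ways of sharing the particles between the edges dominate [3]. In general up to $q+1$ of them compete, and we must decide whether their sum vanishes. We write that sum as a product of two characteristic polynomials, of degrees $\lceil q/2\rceil$ and $\lfloor q/2\rfloor$. Total positivity shows that each has a real zero exactly when its degree is odd. Both degrees are even exactly when $4$ divides $q$.

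*Main result 3.* The sublattice symmetry makes $\pm\mathcal G_S(t)$ the determinant of a Hermitian matrix. Its signature starts at $\pm q$. At late times the signature is reversed by the shift $t\mapsto t+\pi/2$, so eigenvalues must cross zero.

*Main result 4.* The ratio $\mathcal G_N^\square/\mathcal G_N$ is expressed through a Painlevé III transcendent. We estimate it uniformly in $N$, forwards from $t=0$ and backwards from $t=\infty$. A differential inequality joins the two estimates across the planar region $t\asymp N$. No assumption about complex saddle points is needed.

# Detailed statements and proofs

## 4 Setup: the echo of a product state

By the Jordan–Wigner transformation [6], the flipped spins are free fermions with propagator
$$W_{xy}(t)=\int_{-\pi}^{\pi}\frac{d\theta}{2\pi}\,e^{i(x-y)\theta}e^{2it\cos\theta}=i^{x-y}J_{x-y}(2t).\tag{2}$$
Hence
$$\mathcal G_S(t)=\det_{x,y\in S}W_{xy}(t)=\det_{x,y\in S}J_{x-y}(2t)=\int_{U(N)}dU\,|\chi_\kappa(U)|^2e^{it\operatorname{Tr}(U+U^{-1})}.\tag{3}$$
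Here $\chi_\kappa$ is the character with highest weight $\kappa_j=x_{N+1-j}-(N+1-j)$, where $x_1<\dots<x_N$ are the sites of $S$. The last equality is the standard formula for Toeplitz minors [7], used in this setting in [4].

The amplitude is entire in $t$ and invariant under translations of $S$. Unless stated otherwise, we translate so that $n_+=m+q$ and $n_-=m$.

We will also use the matrix
$$A_S(t)=\left[(-1)^yW_{xy}(t)\right]_{x,y\in S}.\tag{4}$$
It is Hermitian for real $t$, because $J_{-n}=(-1)^nJ_n$. It satisfies $\det A_S=(-1)^{n_-}\mathcal G_S$ and $A_{S+1}=-A_S$. We write $\operatorname{sig}$ for the number of positive eigenvalues minus the number of negative ones, so that $\operatorname{sig}A_S(0)=n_+-n_-$.

## 5 Late times and the law modulo four

### 5.1 A family of trigonometric polynomials

For integers $k,r\ge0$, consider $r\times r$ matrices indexed by $a\in\{k,k+2,\dots,k+2r-2\}$. Let $\Lambda$ have entries $\Lambda_{a-2,a}=\sqrt{a(a-1)}$ and zeros elsewhere. Put
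$$C=e^{\Lambda},\qquad \varphi_k=2t-\frac{\pi k}2-\frac\pi4,\qquad F_{k,r}(t)=(-1)^{\lfloor r/2\rfloor}\det\left(e^{i\varphi_k}C^{\mathsf T}C+e^{-i\varphi_k}\mathbb 1\right),\tag{5}$$
with $F_{k,0}=1$. The matrix $\Sigma=\operatorname{diag}(1,-1,1,\dots)$ satisfies $\Sigma\Lambda\Sigma=-\Lambda$.

**Lemma 5.1.** *There are numbers $\lambda_j>1$, depending on $k$ and $r$, such that*
$$F_{k,r}(t)=(-1)^{\lfloor r/2\rfloor}\,(2\cos\varphi_k)^{\,r\bmod 2}\prod_{j=1}^{\lfloor r/2\rfloor}\left(\lambda_j+\lambda_j^{-1}+2\cos2\varphi_k\right).$$
*Thus $F_{k,r}$ has no real zeros for even $r$. For odd $r$, its real zeros are simple and are those of $\cos\varphi_k$.*

*Proof.* We use the Gantmacher–Krein theorem [8]: an invertible matrix whose minors are all nonnegative, and whose first sub- and superdiagonals are positive, has distinct positive eigenvalues.

A bidiagonal matrix with nonnegative entries has nonnegative minors. By the Cauchy–Binet formula, so do $C=\lim_n(\mathbb 1+\Lambda/n)^n$ and $C^{\mathsf T}C$. The entries of $C$ on and above the diagonal are positive, so all entries of $C^{\mathsf T}C$ are positive. Since $\det C=1$, the theorem applies.

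Moreover, $(C^{\mathsf T}C)^{-1}=\Sigma CC^{\mathsf T}\Sigma$ is similar to $C^{\mathsf T}C$. The spectrum is therefore simple and invariant under $\lambda\mapsto1/\lambda$, so it contains $1$ exactly when $r$ is odd. Grouping the other eigenvalues in reciprocal pairs gives the formula. ∎

### 5.2 The infinite chain

#### Statement of the result

Let $S_+$ and $S_-$ be the sets of even and odd sites of $S$. Let $\Delta(S_\pm)$ be the product of the positive differences between elements of $S_\pm$. Empty products equal $1$.

**Theorem 5.2.** *Fix $S$. As $\operatorname{Re}t\to\infty$ with $|\operatorname{Im}t|\le1$,*
$$\mathcal G_S(t)=\frac{K_S}{(2t)^{(N^2+q^2)/4}}\Big[F_{m,\lceil q/2\rceil}(t)\,F_{m+1,\lfloor q/2\rfloor}(t)+O(1/|t|)\Big],\tag{6}$$
*where*
$$K_S=\frac{4^m}{(2\pi)^{N/2}}\,\frac{\Delta(S_+)^2\,\Delta(S_-)^2}{\prod_{a=0}^{m-1}a!\,\prod_{a=0}^{m+q-1}a!}.$$

The proof has four steps. In the first three, $t$ is real.

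#### Step 1. A basis adapted to the band edges

For $\varepsilon=\pm$, list the sites of $S_\varepsilon$ as $x_0<x_1<\cdots$. For $0\le a<n_\varepsilon$, define the normalized divided difference
$$f_{\varepsilon a}(\theta)=a!\sum_{j=0}^a\frac{e^{ix_j\theta}}{\prod_{l\le a,\,l\ne j}(x_j-x_l)} .$$
A divided difference of order $a$ annihilates $1,x,\dots,x^{a-1}$ and sends $x^a$ to $1$. Therefore
$$f_{\varepsilon a}(\theta)=(i\theta)^a+O(\theta^{a+1}),\qquad f_{\varepsilon a}(\theta+\pi)=\varepsilon f_{\varepsilon a}(\theta).\tag{7}$$
The change of basis from the $e^{ix\theta}$ to the $f_{\varepsilon a}$ is real and preserves the sublattices. On $S_\varepsilon$ it is triangular, with determinant $\prod_{a<n_\varepsilon}a!/\Delta(S_\varepsilon)$. Set
$$\widehat W_{\varepsilon a,\varepsilon'b}=(4\pi t)^{1/2}(2t)^{(a+b)/2}\int_{-\pi}^\pi\frac{d\theta}{2\pi}\,f_{\varepsilon a}\overline{f_{\varepsilon'b}}\;e^{2it\cos\theta}.$$
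Since $n_+^2+n_-^2=(N^2+q^2)/2$, equations (2) and (3) give
$$\mathcal G_S(t)=\frac{(2\pi)^{-N/2}}{(2t)^{(N^2+q^2)/4}}\left(\prod_{\varepsilon=\pm}\frac{\Delta(S_\varepsilon)}{\prod_{a<n_\varepsilon}a!}\right)^2\det\widehat W .\tag{8}$$

#### Step 2. Stationary phase

Let $\mu_n$ be the moments of the standard Gaussian, so that $\mu_n=0$ for odd $n$. An amplitude $\theta^n+O(\theta^{n+1})$ at $\theta=0$ contributes
$$(4\pi t)^{-1/2}e^{i\varphi_0}(2it)^{-n/2}\mu_n+O(t^{-n/2-1})$$
to the integral against $e^{2it\cos\theta}d\theta/2\pi$. The corresponding contribution at $\theta=\pi$ has the complex conjugate leading term. By (7),
$$\widehat W_{\varepsilon a,\varepsilon'b}=(-1)^bM_{\varepsilon a,\varepsilon'b}(t)+O(t^{-1/2}),\tag{9}$$
where
$$M_{\varepsilon a,\varepsilon'b}(t)=\mu_{a+b}\left(i^{(a+b)/2}e^{i\varphi_0}+\varepsilon\varepsilon'\,i^{-(a+b)/2}e^{-i\varphi_0}\right).$$
Note that $M(t+\pi/2)=-M(t)$.

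#### Step 3. The limiting determinant

For $\gamma=\pm i$, define a linear functional on polynomials by $\langle X^n\rangle_\gamma=\gamma^{n/2}\mu_n$. Then $M$ is the Gram matrix of the pairs $(X^a,\varepsilon X^a)$ for the symmetric bilinear form
$$\big((P,Q),(P',Q')\big)\longmapsto e^{i\varphi_0}\langle PP'\rangle_{i}+e^{-i\varphi_0}\langle QQ'\rangle_{-i}.$$
The monic Hermite polynomials $H_n^\gamma$ of variance $\gamma$ satisfy
$$\langle H^\gamma_nH^\gamma_{n'}\rangle_\gamma=\delta_{nn'}\,n!\,\gamma^n,\qquad X^a=\sum_{0\le l\le a/2}\frac{a!\,(\gamma/2)^l}{l!\,(a-2l)!}\,H^\gamma_{a-2l}.\tag{10}$$
These identities are polynomial in $\gamma$, so they hold for complex $\gamma$.

The $2m$ vectors with $a<m$ span all pairs of polynomials of degree less than $m$. Passing to the orthogonal basis $(H_a^i,0)$, $(0,H_a^{-i})$ shows that their Gram determinant is $4^m\prod_{a<m}a!^2$. The signs $(-1)^b$ in (9) cancel in pairs on these columns.

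The Schur complement of this block is the Gram matrix of the vectors $(X^a,X^a)$, $m\le a<m+q$, after the Hermite components of degree less than $m$ are deleted. It couples only indices of equal parity. It therefore splits into two blocks, indexed by $a=k+2\alpha$ with $0\le\alpha<r$, where
$$(k,r)=(m,\lceil q/2\rceil)\qquad\text{or}\qquad(k,r)=(m+1,\lfloor q/2\rfloor).$$

In either block let $B=e^{\Lambda/2}$, whose entries are $B_{a-2l,a}=\sqrt{a!/(a-2l)!}\,/(2^ll!)$. Put $z=e^{i\varphi_k}=(-1)^ki^ke^{i\varphi_0}$. By (10), and including the sign $(-1)^b=(-1)^k$, the entry at $a=k+2\alpha$, $b=k+2\beta$ is
$$\sqrt{a!\,b!}\,(B^{\mathsf T}B)_{ab}\left(z\,i^{\alpha+\beta}+z^{-1}i^{-\alpha-\beta}\right)=\sqrt{a!\,b!}\;i^{\alpha+\beta}\left(zB^{\mathsf T}B+z^{-1}\Sigma B^{\mathsf T}B\Sigma\right)_{ab}.$$
We have $\Sigma B\Sigma=B^{-1}$, $B^2=C$ and $\det B=1$. In particular,
$$B^{\mathsf T}\left(zB^{\mathsf T}B+z^{-1}\Sigma B^{\mathsf T}B\Sigma\right)B=zC^{\mathsf T}C+z^{-1}\mathbb 1 .$$
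The powers of $i$ contribute $(-1)^{r(r-1)/2}=(-1)^{\lfloor r/2\rfloor}$, so the block has determinant $F_{k,r}\prod_a a!$. Altogether,
$$\det\left[(-1)^bM_{\varepsilon a,\varepsilon'b}\right]=4^m\Big(\prod_{a<m}a!\Big)\Big(\prod_{a<m+q}a!\Big)F_{m,\lceil q/2\rceil}\,F_{m+1,\lfloor q/2\rfloor}.\tag{11}$$
Together with (8) and (9), this gives (6) on the real axis with error $O(t^{-1/2})$.

#### Step 4. The error term

Insert Hankel's expansion of the Bessel functions [9] in (3). We obtain an asymptotic expansion $t^{N/2}\mathcal G_S(t)\sim\sum_{l\ge0}t^{-l}P_l(t)$, uniform in the half-strip, in which each $P_l$ is a trigonometric polynomial. A trigonometric polynomial that tends to zero along the real axis vanishes identically. Hence the first nonzero term is the one found in Step 3, and the remainder is smaller by a factor $O(1/|t|)$. This proves Theorem 5.2 and Main result 2. ∎

#### Proof of Main result 1

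By Cauchy's estimate, the error in (6) and its derivative are $O(1/t)$ on the real axis. By Lemma 5.1, the periodic leading term has the following real zeros.

| $q \bmod 4$ | $\lceil q/2\rceil$ | $\lfloor q/2\rfloor$ | Real zeros are those of |
|---|---|---|---|
| 0 | even | even | (none) |
| 1 | odd | even | $\cos\varphi_m=\pm\cos(2t-\pi N/4)$ |
| 2 | odd | odd | $2\cos\varphi_m\cos\varphi_{m+1}=\pm\cos4t$ |
| 3 | even | odd | $\cos\varphi_{m+1}=\pm\cos(2t-\pi N/4)$ |

All of them are simple. At late times $\mathcal G_S$ therefore has one simple zero within $O(1/t)$ of each, and no others. On a bounded interval it has finitely many zeros, since it is entire and $\mathcal G_S(0)=1$. ∎

#### Relation with earlier works

For a block, (6) reduces to equations (2.29) and (2.31) of [3], obtained there from Mehta integrals. The factors containing $\lambda_j$ first appear at $q=3$.

### 5.3 The chain with a wall

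Now restrict the chain to the sites $x\ge1$, as in [3, Section 3]. Define $q$ and $m$ as before, without translating $S$.

**Theorem 5.3.** *For every finite nonempty $S\subset\{1,2,\dots\}$ there is a constant $K_S^{\rm w}>0$ such that, in the half-strip of Theorem 5.2,*
$$\mathcal G^{\rm w}_S(t)=K^{\rm w}_S\,(2t)^{-(N^2+N+q^2)/2}\left[F_{2m+1,q}(t)+O(1/|t|)\right].$$
*Consequently the echo has finitely many zeros if and only if $N$ is even.*

*Proof.* The propagator is (2) with $e^{i(x-y)\theta}$ replaced by $2\sin(x\theta)\sin(y\theta)$. In Step 1, take $(2a+1)!$ times the divided difference of $i\sin(x\theta)/x$ in the variable $x^2$. Then (7) holds with the exponent $2a+1$ in place of $a$. The power of $1/(2t)$ in (8) becomes
$$N/2+n_+^2+n_-^2=(N^2+N+q^2)/2 .$$
The matrix $M$ depends on the sublattices only through $\varepsilon\varepsilon'$, so either may be the majority one. Steps 2 to 4 now apply with odd degrees only. The Schur complement consists of the single block $(k,r)=(2m+1,q)$. The statement on zeros follows from Lemma 5.1, because $q\equiv N \pmod 2$. ∎

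## 6 Imbalance and the quantum speed limit

#### Statement of the result

We return to the infinite chain and denote the first zero of $\mathcal G_S$ by $t_S^{\rm QSL}$.

**Theorem 6.1.** *Let $q\ge1$.*

1. *If $4$ divides $q$, then $\mathcal G_S$ has at least $q/2$ zeros, counted with multiplicity.*
2. *There is a finite $T_m$, depending only on $m$, such that $t^{\rm QSL}_S\le T_m$.*
3. *With $D=\max S-\min S$, we have $t_S^{\rm QSL}\le\frac\pi2\,(ND/q+3)$.*

We use the following counting principle. *If an analytic family of Hermitian matrices is invertible at both ends of an interval, and the signatures there differ by $2n$, then its determinant has at least $|n|$ zeros in between, counted with multiplicity.* Indeed, at a point where the kernel has dimension $d$, the determinant vanishes to order at least $d$, while the signature jumps by at most $2d$.

#### Step 1. The signature at late times

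The change of basis in Section 5.2 is real and preserves the sublattices. By (9), $A_S(t)$ is therefore congruent to $\widetilde M(t)+O(t^{-1/2})$, where
$$\widetilde M(t)=\left[\varepsilon'(-1)^bM_{\varepsilon a,\varepsilon'b}(t)\right].$$
This matrix is Hermitian and satisfies $\widetilde M(t+\pi/2)=-\widetilde M(t)$.

By (11) and Lemma 5.1, $\widetilde M(0)$ is invertible. Hence, for all large integers $n$,
$$A_S(\pi n/2)\text{ is invertible},\qquad\operatorname{sig}A_S\big(\pi(n+1)/2\big)=-\operatorname{sig}A_S(\pi n/2).\tag{12}$$
This holds for every finite $S$, including $q=0$ and, since $A_{S+1}=-A_S$, the case $n_+<n_-$.

If $4$ divides $q$, then $\widetilde M(t)$ is invertible for every real $t$. Its signature is constant and is reversed by the shift, so it is zero. Thus $\operatorname{sig}A_S(t)=0$ at all late times, whereas $\operatorname{sig}A_S(0)=q$. The counting principle gives part 1.

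#### Step 2. A bound independent of the positions

Suppose part 2 fails for some $m$. Then there are sets $S_l$, each with $m$ odd sites and at least $m+1$ even sites, whose amplitudes have no zero in $[0,l]$. On that interval $A_{S_l}(t)$ has exactly $m$ negative eigenvalues.

Delete even sites until $m+1$ remain, and call the result $S'_l$. By Cauchy interlacing, $A_{S_l'}(t)$ has at most $m$ negative eigenvalues for $t\le l$.

Pass to a subsequence along which the parities of the $2m+1$ ordered sites are fixed, and each gap between consecutive sites is either constant or tends to infinity. The diverging gaps cut $S'_l$ into clusters, which are even translates of fixed sets $Q_1,\dots,Q_c$. Since $J_n(2t)\to0$ as $|n|\to\infty$, for each fixed $t$ we have
$$A_{S_l'}(t)\longrightarrow A_\infty(t)=A_{Q_1}(t)\oplus\dots\oplus A_{Q_c}(t).$$
So $A_\infty(t)$ has at most $m$ strictly negative eigenvalues, for every $t\ge0$. Its size is $2m+1$, so its signature is positive whenever it is invertible. This contradicts (12), applied to each $Q_j$, and proves part 2.

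#### Step 3. An explicit bound

Let $2t_k$ be the $k$-th positive zero of $J_1$. Then $t_k<\frac\pi2(k+1)$, and $J_0(2t_k)$ has sign $(-1)^k$ [9]. The recurrence $J_{n+1}(2t)=(n/t)J_n(2t)-J_{n-1}(2t)$ gives
$$A_S(t_k)=J_0(2t_k)\,P(1/t_k).$$
Here $P(u)$ is independent of $k$, is Hermitian for real $u$, and has polynomial entries of degree at most $D$.

Suppose that $\mathcal G_S$ has no zero in $[0,t_k]$. Then $P(1/t_j)$ is invertible with signature $(-1)^jq$ for $1\le j\le k$. By the counting principle, the nonzero polynomial $\det P$ has at least $(k-1)q$ roots. Hence $(k-1)q\le ND$. This fails for $k=\lfloor ND/q\rfloor+2$, which proves part 3. ∎

**Remark 6.2.** The condition $q=0$ is thus necessary for a zero-free echo. It is not sufficient. For $S=\{0,1,2,d\}$ with $d$ odd and $d\to\infty$, the amplitude tends to $\mathcal G_3(t)J_0(2t)$. This changes sign at the first zero of $J_0(2t)$, where $\mathcal G_3=2J_1(2t)^3/t\ne0$.

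#### Relation with earlier works

Schecter and Iadecola [10] used a chiral symmetry to write the Loschmidt amplitude of a product state as the expectation value of the symmetry operator. The Hermiticity of (4) is a one-particle version of that observation. Zero modes of the one-particle Loschmidt matrix have also been studied for quenches of topological chains [11].

## 7 One impurity in an even block

#### Statement of the result

In this section $N$ is even. Implied constants are independent of $N$ and $t$. We set
$$R_N(t)=\frac{2t}{N}\,\frac{\mathcal G_N^\square(t)}{\mathcal G_N(t)} .$$

**Theorem 7.1.** *There is a constant $c$ such that the following hold for all sufficiently large even $N$.*

1. *$\mathcal G^\square_N$ has exactly one zero in $(0,\,N^3/32-cN^2]$. It is simple and equals $1+O((3/4)^{2N})$.*
2. *$\mathcal G_N^\square$ changes sign in every interval of length $2$ contained in $[N^3/32+cN^2,\infty)$.*
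3. *For $t\ge N^2$ there is a smooth phase $\vartheta$, with $\vartheta'=4+O(N/t)$, such that*
$$R_N(t)=\cos\vartheta(t)-\frac{N^3}{32\,t}+O\!\left(\frac1N+\frac{N^2}{t}\right).\tag{13}$$

### 7.1 Reduction to Painlevé III

Where $\mathcal G_N\neq0$, define
$$h=-\frac{\mathcal G_N'}{2\mathcal G_N},\qquad y=th,\qquad v=\frac{y'}{2t},\qquad w=tv,\qquad \bar v=\frac y{t^2}.$$
Up to the first zero of $\mathcal G_N$, the function $\bar v(t)=2t^{-2}\int_0^tt'v(t')\,dt'$ is a weighted mean of $v$.

By invariance under $U\mapsto e^{i\alpha}U$, the integral $\int dU\,e^{a\operatorname{Tr}U+b\operatorname{Tr}U^{-1}}$ depends only on $ab$. The impurity has $\chi_\kappa(U)=\operatorname{Tr}U$, so its amplitude is obtained by applying $\partial_a\partial_b$ at $a=b=it$. This gives
$$\mathcal G_N^\square=-\frac{(t\,\mathcal G_N')'}{4t},\qquad\frac{\mathcal G^\square_N}{\mathcal G_N}=v-h^2,\qquad R_N=\frac2N\left(w-\frac{y^2}t\right).\tag{14}$$

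We need two published facts. First, $E(s)=e^{-s/4}\det_{1\le a,b\le N}I_{a-b}(\sqrt s)$ is the Fredholm determinant on $(0,s)$ of the Bessel kernel of order $N$ [12]; see also [13, eq. (1.79)]. Second, by Tracy and Widom [14, eqs. (1.21), (1.22)], the function $\sigma=-s\,\partial_s\ln E$ satisfies
$$(s\sigma_{ss})^2+\sigma_s(\sigma-s\sigma_s)(4\sigma_s-1)-N^2\sigma_s^2=0,\qquad\sigma=\frac{s^{N+1}\,(1+O(s))}{4^{N+1}N!\,(N+1)!}.$$
Since $\sigma$ is meromorphic, we may put $s=-4t^2$. Then $E=e^{t^2}\mathcal G_N$, $\sigma=y-t^2$ and $4\sigma_s=1-v$. For even $N$ we obtain
$$\frac{(tv')^2}{4(1-v)}=4t^2v(\bar v-v)+N^2(1-v),\qquad 1-v\sim\frac{t^{2N}}{N!^2}\quad(t\to0).\tag{15}$$

**Lemma 7.2.** *For even $N$ and all $t>0$, we have $\mathcal G_N(t)>0$ and $v(t)<1$.*

*Proof.* Both inequalities hold for small $t$. Suppose they hold on a maximal interval $(0,t_0)$ with $t_0<\infty$. If $\mathcal G_N$ had a zero of order $k$ at $t_0$, then $v\sim k/(4(t-t_0)^2)$, contradicting $v<1$. So $\mathcal G_N(t_0)>0$ and $v(t_0)=1$. As $t\uparrow t_0$, the left side of (15) is nonnegative, while the right side tends to $4t_0^2(\bar v(t_0)-1)<0$. This is a contradiction. ∎

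The positivity of $\mathcal G_N$ is stated in [4]. Its analogue for Hankel determinants with an oscillatory Legendre weight is proved in [15].

We may now define $\rho=\sqrt{1-v}>0$, $\xi=t\rho'$ and $p=\xi/\rho$. Equation (15) takes the two equivalent forms
$$p^2-N^2=\frac{4t^2v(\bar v-v)}{1-v},\tag{16}$$
$$\xi^2+4w^2=N^2+(4y-N^2)v.\tag{17}$$
We also have
$$y'=2w,\qquad w'=v-2\rho\xi,\qquad\xi'=\rho\left(8w-\frac{4y-N^2}t\right).\tag{18}$$
The first two equations follow from the definitions. The third follows by differentiating (17) and cancelling the analytic function $\xi\not\equiv0$. From (17) and (18) we get two exact identities:
$$\left(4h-\frac pt\right)'=\frac{p^2+p-N^2}{t^2},\tag{19}$$
$$(\xi w)'=\rho\left(2N^2-4\xi^2+(4y-N^2)v\right)+\xi v.\tag{20}$$

### 7.2 Estimates uniform in $N$

#### Step 1. Backwards from infinity

We claim that there is a constant $c_0\ge2$ such that, for large $N$ and all $t\ge c_0N$,
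$$|w|\le N,\qquad\left|y-\frac{N^2}8\right|\le\frac{N^2}{16},\qquad y=\frac{N^2}8+O\!\left(N+\frac{N^3}t\right).\tag{21}$$

Suppose that $|4y-N^2|\le Y$ on $[t,\infty)$, where $Y\ge N^2$ and $\delta=Y/(Nt)\le\frac12$. On this half-line, (17) gives $4w^2\le N^2+\delta N|w|$, so $|w|\le N$. It follows that
$$|v|\le\delta,\qquad|(4y-N^2)v|\le N^2\delta,\qquad\rho=1+O(\delta),\qquad \xi,\,p=O(N).$$
Identity (20) then reads
$$p^2=\tfrac12N^2-\tfrac14(\xi w)'+O(N^2\delta).$$
Insert this in (19) and integrate from $t$ to infinity. The boundary term at infinity vanishes because $y$ and $p$ are bounded. The term $(\xi w)'$ contributes $O(N^2/t^2)$ after an integration by parts. Since $N^2/t\le N\delta$, we obtain
$$y(t)=\frac{N^2}8+O(N+N^2\delta),\tag{22}$$
with a constant independent of $Y$. Choose $c_0$ so that, for $\delta\le1/c_0$ and large $N$, the error in (22) is at most $N^2/16$. In that case $|4y(t)-N^2|\le\frac34N^2$.

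For each fixed $N$, Theorem 5.2 with $q=0$ and Cauchy's estimate show that $y$ is bounded at infinity. Some finite $Y$ is therefore admissible, and (22) gives $|4y-N^2|\le\frac34N^2$ for all sufficiently large $t$. Now take $Y=N^2$, so that $\delta=N/t$. Whenever the bound $N^2$ holds on $[t,\infty)$ with $t\ge c_0N$, it improves to $\frac34N^2$ at $t$. By continuity it holds on all of $[c_0N,\infty)$. This proves (21).

#### Step 2. Forwards from zero

As long as $v>0$, equation (16) and the bounds $v,\bar v<1$ give $p^2\le N^2+4t^2$. Hence $t\rho'/\rho\le N+2t^2/N$. Integrating with the initial condition in (15), we find for $t\le N/4$
$$\rho(t)\le\frac{t^N}{N!}\,e^{t^2/N}\le\left(\frac{e^{17/16}}4\right)^N\le\left(\frac34\right)^N .$$
By continuity $v$ stays positive on $[0,N/4]$. Both $v$ and $\bar v$ equal $1+O((3/4)^{2N})$ there.

For large $N$, the ratio $\mathcal G_N^\square/\mathcal G_N=v-t^2\bar v^2$ is therefore positive on $[0,\frac12]$ and negative on $[2,N/4]$. On $[\frac12,2]$ its derivative is
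$$-2\rho^2p/t-2t\bar v(2v-\bar v)=-2t+o(1)<0 .$$
So $\mathcal G_N^\square$ has exactly one zero in $[0,N/4]$. It is simple and equals $1+O((3/4)^{2N})$.

#### Step 3. Across the planar region

We claim that $h>1$ on $[N/4,c_0N]$ for large $N$. By (21), $h(c_0N)\ge N/(16c_0)>\sqrt N$. If the claim fails, there is a subinterval $[a,b]$ on which $1\le h\le\sqrt N$, with $h(a)=1$ and $h(b)=\sqrt N$.

On $[a,b]$ we have $0<\bar v=h/t\le4/\sqrt N\le\frac12$. The right side of (16) is positive only if $0<v<\bar v$, and in that case it is at most $2t^2\bar v^2=2h^2$. Hence $p^2-N^2\le2N$ and $|p|\le N+1$. Integrating (19) over $[a,b]$ gives
$$4(\sqrt N-1)\le\frac{2(N+1)}a+\frac{3N+1}{a}\le32,$$
which is false for large $N$. This proves the claim.

Since $v<1$, equation (14) now shows that $\mathcal G_N^\square<0$ on $[N/4,c_0N]$.

#### Step 4. The cubic time scale

For $c_0N\le t\le N^2$, estimate (21) gives $y^2/t\ge N^2/256>N\ge|w|$. So $R_N<0$ there too.

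For $t\ge N^2$, set $\zeta=2w+i\xi$. By (17), (18) and (21),
$$|\zeta|=N+O(1),\qquad\zeta'=4i\zeta+O(N^2/t),\qquad y=\frac{N^2}8+O(N).$$
A continuous argument $\vartheta=\arg\zeta$ therefore satisfies $\vartheta'=4+O(N/t)$. Moreover,
$$\frac{2w}N=\cos\vartheta+O(1/N),\qquad\frac{2y^2}{Nt}=\frac{N^3}{32\,t}\,\big(1+O(1/N)\big).$$
With (14), this is (13).

For a large enough constant $c$, these estimates give $R_N<0$ on $[N^2,\,N^3/32-cN^2]$. For $t\ge N^3/32+cN^2$ they give $R_N>0$ where $\cos\vartheta=1$, and $R_N<0$ where $\cos\vartheta=-1$. Both values occur in every interval of length $2$. Theorem 7.1 is proved. ∎

### 7.3 The impurity free energy

Fix $\eta>0$ and consider the window $[\eta N^3,\eta N^3+\pi/2]$. Constants may now depend on $\eta$. By (18) and (21),
$$w'=-2\xi+O(1),\qquad w''=-16w+O(1),\qquad (y^2/t)'=O(1),\qquad (y^2/t)''=O(1).$$
Put $g=1/(32\eta)$. On the window, $R_N$ is within $O(1/N)$, in the $C^2$ norm, of
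$$\cos\big(\vartheta(\eta N^3)+4(t-\eta N^3)\big)-g .$$
The window thus splits into a bounded number of intervals, on each of which $|R_N'|\ge1$ or $|R_N''|\ge1$. Consequently the set $\{|R_N|<d\}$ has measure $O(\sqrt d)$, uniformly in $N$, and $\ln|R_N|$ is uniformly integrable. The average over a full period does not depend on the initial phase, so
$$f_{\rm imp}(\eta)=-\frac1{2\pi}\int_0^{2\pi}\ln|\cos\phi-g|\,d\phi .$$
By Jensen's formula this equals $\ln2$ for $g\le1$, and $\ln2-\operatorname{arccosh}g$ for $g\ge1$. This is (1), and the proof of Main result 4 is complete. ∎

## 8 Discussion

The parity effect of [3, 4] is the restriction to blocks of a law governed by the sublattice imbalance. Any nonzero imbalance forces the state to become orthogonal, and its class modulo four decides whether this happens infinitely often. For one misplaced spin in a large even block, the recurring zeros begin only at $t\approx N^3/32$, which explains why the planar limit does not detect them.

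Two questions remain open. First, the bound $T_m$ comes from compactness, and we have no estimate of its growth. The odd blocks studied in [4] suggest asking whether the optimal $T_m$ is asymptotic to $2\tau_{\rm cr}m$. That would make $\tau_{\rm cr}$ an extremal constant among all imbalanced product states. Second, we have not determined which balanced configurations, other than even blocks, never become orthogonal.
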